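# More Nodes Can Slow Down PowerSGD+: Matching Bounds under Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** PowerSGD+ compresses the gradients of $N$ nodes with one shared low-rank projection. Its known error bound assumes that every node takes part in every iteration, and it never increases with $N$. We show that this fails when nodes take part independently with any fixed probability $p<1$. Fix the restart period, rank ratio and momentum, tune a constant stepsize, and allow heterogeneous data and arbitrarily many rows. The worst-case mean squared gradient norm over $T$ iterations is then $\Theta(N^{1/3}T^{-2/3})$ for $T^{1/5}\le N\le T$, so it *increases* with $N$. The lower bound holds on a convex problem where the aggregated matrix is always compressed without loss. If the rank is at most half the number of columns and $N$ is a large constant multiple of $T$, no zero-respecting base optimizer, including Adam, improves on $T^{-1/3}$ by more than logarithmic factors. Clearing the active nodes' residuals at each restart removes the slowdown without extra communication.

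## 1 Introduction

We study $N$ nodes that jointly minimize a function of a matrix $X\in\mathbb R^{m\times n}$, where $m\ge n$:
$$\min_X\ f(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}F(X;\xi).$$

PowerSGD [1] saves communication by projecting all local gradients onto a common rank-$r$ subspace, which it updates by one power step per iteration. Each node keeps the discarded part as a residual. Xie, Chen and Yuan [2] showed that this method can fail to converge. They proposed PowerSGD+, which recomputes the subspace by a singular value decomposition (SVD) every $\tau$ iterations. With the other parameters fixed, their bound on the mean squared gradient norm is
$$O\big((NT)^{-1/2}+T^{-2/3}\big).\tag{1}$$

A notable feature of (1) is that the local objectives may differ arbitrarily. A shared projection commutes with averaging, so the proof only needs to control the *average* residual [2, Lemma 3]. The individual residuals may be large, provided that they cancel. When nodes are sampled or miss a round, the cancellation is incomplete. We ask how much of (1) survives.

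**Contribution.** Let each node be active independently with a fixed probability $p\in(0,1)$.

- We prove a lower bound for PowerSGD+ with momentum SGD (MSGD) at fixed momentum. It holds for every constant stepsize, rank and restart period (Theorem 1).
- We prove an upper bound that matches it for heterogeneous data and $T^{1/5}\le N\le T^3$, when the restart period and rank ratio are also fixed (Theorem 3). The worst-case error is $\Theta(T^{-3/5})$ with $T^{1/5}$ nodes and $\Theta(T^{-1/3})$ with $T$ nodes.
- Up to logarithms, the lower bound extends to every zero-respecting base optimizer (Theorem 2). This needs a fixed restart period, $n\ge2r$, $N\ge C\log T$, and either homogeneous data or $T\le pN/20$.
- A change to the restart step restores the uncompressed rate (Theorem 4).

As in [2], the upper bounds do not depend on $m$. The lower bounds use instances whose number of rows grows with $N$.

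## 2 Preliminary

**Error feedback.** Error feedback adds past compression errors to later gradients [3, 4]. Stich and Karimireddy [5] analyzed it without bounded gradients, and Berg Thomsen et al. [6] gave tight single-node rates for strongly convex problems. The closest work on partial participation is by Li and Li [7]. They let inactive nodes retain their residuals, as we do. Their compressor is contractive on each node's own input, a property that a shared projection lacks.

**Assumptions.** Unmarked norms are Euclidean or Frobenius.

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth, and $f(X_0)-\inf f\le\Delta F$.

**Assumption 2 (Stochastic gradient).** Samples are independent across nodes and iterations. At node $i$, the stochastic gradient has mean $\nabla f_i(X)$ and variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $X$, $\frac1N\sum_i\|\nabla f_i(X)-\nabla f(X)\|^2\le\zeta^2$.

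In our hard instances, every $f_i$ is also $L$-smooth and $\|\nabla f\|^2\le L\Delta F$ everywhere. They therefore satisfy all the assumptions of [2].

**Notation.** Put $\delta=r/n$, $q=1-p$, $\nu^2=\sigma^2+\zeta^2$ and $M=\min\{N,T\}$. Define
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X_t)\|^2,\qquad B_T^2=\frac{M\sigma^2+M^2\zeta^2}{N},$$
$$\Gamma_T=\min\Big\{L\Delta F,\ \Big(\frac{L\,\Delta F\,B_T}{T}\Big)^{2/3}\Big\}.$$

## 3 PowerSGD+ and its slowdown

Let $s_t^{(i)}$ be independent Bernoulli($p$) variables that indicate the active nodes. Active nodes have access to the current model $X_t$ and auxiliary basis $Q_{t-1}$. For the analysis, we draw a stochastic gradient $g_t^{(i)}$ at $X_t$ for every node, independently of $s_t$. Starting from $e_0^{(i)}=0$ and $m_{-1}=0$, the method is
$$\Delta_t^{(i)}=g_t^{(i)}+e_t^{(i)},\qquad \Delta_t=\frac1{pN}\sum_i s_t^{(i)}\Delta_t^{(i)},\qquad \widehat\Delta_t=\Pi_t\Delta_t,\tag{2a}$$
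$$e_{t+1}^{(i)}=e_t^{(i)}+s_t^{(i)}\big(g_t^{(i)}-\Pi_t\Delta_t^{(i)}\big),\tag{2b}$$
$$m_t=\mu m_{t-1}+\widehat\Delta_t,\qquad X_{t+1}=X_t-\eta m_t.\tag{2c}$$

Here $\Pi_t=P_tP_t^\top$ and $Q_t=\Delta_t^\top P_t$. At a *restart*, when $\tau$ divides $t$, the matrix $P_t$ consists of the top $r$ left singular vectors of $\Delta_t$. Otherwise $P_t=\mathrm{QR}(\Delta_tQ_{t-1})$. For $p=1$, this is the algorithm of [2].

We fix two conventions for degenerate inputs.

- If the matrix to be factorized is zero, then $\Pi_t=0$ and $Q_t=Q_{t-1}$. A restart that was due is postponed to the next iteration.
- If $\Delta_t$ has orthogonal columns, the SVD selects the $r$ longest, with ties going to smaller indices. This is used only in Theorem 2.

**Growth of the local residuals.** Let $u_0,u_1,\dots$ be coordinate vectors, and consider the one-column problem
$$f_i(x)=f(x)+\zeta\Big\langle u_i-\frac1N\sum_{j=1}^Nu_j,\ x\Big\rangle .$$
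Informally, the nodes add gradients in about $pN$ independent directions per iteration, while the shared projection removes only one direction. The local residuals therefore grow to size $N\zeta$. They nearly cancel in the full average, but the average over a random subset has size $\sqrt N\zeta$. Without error feedback, the sampling error would be only $\zeta/\sqrt N$. The next theorem makes the consequence precise.

**Theorem 1 (Slowdown of PowerSGD+).** Fix $p\in(0,1)$ and $\mu\in[0,1)$. There are constants $c,N_0>0$, depending only on $p$ and $\mu$, with the following property. Let $N\ge N_0$, $T\ge4$ and $n\ge r$, and let $m$ be sufficiently large. There is a convex problem satisfying Assumptions 1–3 on which, for every $\eta>0$ and $\tau\ge1$,
$$\widehat\Delta_t=\Delta_t\ \text{ for all }t,\qquad\text{and yet}\qquad \mathcal G_T\ge c\,\Gamma_T .$$
If $\sigma=0$, then $m\ge r(N+1)$ suffices. (See Appendix A.)

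The aggregate is reproduced exactly in this example, so more power steps or more frequent SVDs cannot help.

**Other base optimizers.** In Theorem 1, large messages make the iterates oscillate. One might hope to filter out this effect by averaging or by using Adam. However, the large messages can also occupy the top singular subspace, and the restart then withholds the useful gradient. This obstruction applies to the following class of optimizers, modeled on [8].

**Definition 1.** A *zero-respecting base optimizer* replaces (2c) by a possibly randomized rule that computes $X_{t+1}$ from $\widehat\Delta_0,\dots,\widehat\Delta_t$. It starts at $X_0=0$, and a row that vanishes in all these matrices must vanish in $X_{t+1}$.

SGD, MSGD, Adam and AdamW are zero-respecting under arbitrary parameter schedules.

**Theorem 2 (Every base optimizer).** Fix $p\in(0,1)$ and $\tau\ge1$. There are constants $c,C>0$, depending only on $p$ and $\tau$, with the following property. Let $n\ge2r$, $T\ge2$ and $N\ge C\log T$, and let $m$ be sufficiently large. Suppose that $\zeta=0$ or $T\le pN/20$. There is a problem satisfying Assumptions 1–3 on which, for every zero-respecting base optimizer, with probability at least $1/2$,
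$$\|\nabla f(X)\|^2\ge\frac{c\,\Gamma_T}{\log^3T}\qquad\text{for all }X\in\operatorname{span}\{X_0,\dots,X_T\}.$$
(See Appendix A.)

For fixed $L,\Delta F,\zeta>0$ and $N=\lceil20T/p\rceil$, this lower bound is $\Omega(T^{-1/3}/\log^3T)$.

## 4 A matching rate and a safeguard

**Convergence guarantee.** Sampling also limits the growth of the residuals. Once they are large, they appear in $\Delta_t$, and the projection removes part of their energy.

**Theorem 3 (Convergence of PowerSGD+).** Let $p\in(0,1)$. Under Assumptions 1–3, a suitable constant stepsize gives
$$\mathcal G_T\le C\left[\sqrt{\frac{L\,\Delta F\,\nu^2}{NT}}+\frac{L\,\Delta F}{T}+\Big(\frac{L\,\Delta F\,B_T}{T}\Big)^{2/3}\right],$$
where $C$ depends only on $p,\tau,\delta,\mu$. (See Appendix B.)

Comparing the three terms with Theorem 1 gives the exact order.

**Corollary 1.** Fix $L,\Delta F,\zeta>0$, $\sigma\ge0$, $p\in(0,1)$ and $r,n,\tau,\mu$. Take the supremum below over all $m$ and all problems satisfying Assumptions 1–3. For large $T$,
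$$\inf_{\eta>0}\ \sup\ \mathcal G_T=\begin{cases}\Theta(N^{1/3}T^{-2/3}),&T^{1/5}\le N\le T,\\ \Theta(N^{-1/3}),&T\le N\le T^3.\end{cases}$$

**Remark 1.** The rate $O((NT)^{-1/2})$ holds up to $N\asymp T^{1/5}$. Beyond that point the error rises until $N\asymp T$. It returns to order $T^{-3/5}$ only at $N\asymp T^{9/5}$.

**Remark 2.** Suppose instead that $\zeta=0$ and $\sigma>0$. Then the order is $\Theta(T^{-2/3})$ for $T^{1/3}\le N\le T$, and the lower bound holds with identically distributed data. In this range, extra nodes bring no gain in order.

**Clearing the residuals.** A restart already communicates the whole matrix $\Delta_t$. We can therefore use $\Pi_t=I$ in (2a) and (2b) whenever $\tau$ divides $t$, and compute $Q_t$ from the SVD as before. This clears the residuals of the active nodes at the same communication cost. Periodic error reset is an existing idea [9], and here it removes the third term of Theorem 3.

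**Theorem 4 (Convergence with clearing).** Let $p\in(0,1)$. Under Assumptions 1–3, this variant with a suitable constant stepsize satisfies
$$\mathcal G_T\le C\left[\sqrt{\frac{L\,\Delta F\,\nu^2}{NT}}+\frac{L\,\Delta F}{T}\right],$$
where $C$ depends only on $p,\tau,\mu$. (See Appendix B.)

**Connections with other results.** The analysis of Li and Li [7] loses a factor $p^{-1/2}$ because residuals become stale. That factor is constant in our setting, whereas our loss is polynomial in $N$. The lower bounds of Huang et al. [10] choose a worst-case compressor from a class. Ours concern the specific projection of PowerSGD+, even when it is an exact SVD at every step. Table 1 compares the guarantees.

| Method | Participation | Worst-case error at $N=T$ |
|---|---|---|
| PowerSGD+ [2] | $p=1$ | $O(T^{-2/3})$ |
| PowerSGD+ (Corollary 1) | fixed $p<1$ | $\Theta(T^{-1/3})$ |
| With clearing (Theorem 4) | fixed $p<1$ | $O(T^{-1})$ |

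*Table 1: MSGD with a tuned stepsize, heterogeneous data and all other parameters fixed.*

## 5 Conclusion

Controlling the average residual suffices for PowerSGD+ under full participation. Under random participation, the local residuals can make the worst-case error grow with the number of nodes, and clearing them at restarts prevents this. We have not determined the sharp dependence on $p$, $\tau$ and $\delta$. For $T>pN/20$, our heterogeneity lower bound covers only MSGD with fixed momentum and a constant stepsize. Its extension to other optimizers in that range remains open.

## A Slowdown of PowerSGD+

We assume $B_T>0$, since otherwise there is nothing to prove. We use some estimates from Appendix B, which does not depend on this appendix.

**Reduction to rank one.** Our instances have a variable $x$ with one or two columns. In the two-column case, the two gradient columns are supported on fixed, disjoint sets of rows.

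Let $\mathcal A(x)=r^{-1/2}x\otimes I_r$, padded with zeros to size $m\times n$. This map is an isometry. We lift an instance by composing it with the adjoint $\mathcal A^*$, which preserves the assumptions and gradient norms.

A restart selects the longer column $w$ of the unlifted aggregate, so $\Pi_t=(ww^\top/\|w\|^2)\otimes I_r$. The matrix $Q_t$ then has an invertible $r\times r$ block in the position of that column and is zero elsewhere. Each following power step projects onto the current value of the same column and preserves this form of $Q_t$. If that column is zero, the step does nothing, by our convention.

By induction, the lifted gradients, residuals and messages are the images under $\mathcal A$ of those in the rank-one run. We may therefore take $r=1$ and $n\in\{1,2\}$. For $n=1$, we always have $\widehat\Delta_t=\Delta_t$, and the run does not depend on $\tau$.

**Notation.** Let $d=\lfloor pN/20\rfloor$, and take $N$ large enough that $d\ge1$. Write $\lambda_j(Y)$ for the $j$th largest singular value of $Y$. An event is *likely* if it fails with probability at most $Ce^{-cN}$, where $c,C$ depend only on $p$.

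**Lemma 1.**

(a) Let $\alpha_i$ count the active iterations of node $i$ in a fixed window of $k$ iterations. It is likely that $\alpha_i\ge pk/2$ for at least $5d$ nodes.

(b) If $Y$ has $N$ columns and is independent of $s_t$, it is likely that $\|Ys_t\|\ge c\sqrt N\lambda_d(Y)$.

*Proof.* (a) The counts are independent, are at most $k$, and have mean $pk$. Thus $\Pr(\alpha_i\ge pk/2)\ge p/2$. By Hoeffding's inequality, it is likely that at least $pN/4\ge5d$ nodes qualify.

(b) Condition on $Y$, and let $R$ project onto its top $d$ right singular vectors. Then $\|Ys_t\|\ge\lambda_d(Y)\|Rs_t\|$ and $\mathbb E\|Rs_t\|^2\ge pqd$.

Talagrand's inequality [11] states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $z$ with probability at most $4e^{-z^2/4}$. Integrating this tail shows that the median of $\|Rs_t\|$ is at least $\sqrt{pqd}-4$. Applying it again shows that $\|Rs_t\|\ge\frac12\sqrt{pqd}$ is likely. ∎

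We add one of two perturbations to the common gradient.

- **(H)** Take $h_t^{(i)}=\zeta\big(u_i-\frac1N\sum_{j=1}^Nu_j\big)$. This gives heterogeneity at most $\zeta^2$ and no noise.
- **(N)** Take $h_t^{(i)}=\pm\sigma u_j$, with the sign and the index $j\in\{1,\dots,100N^2T^2\}$ drawn uniformly and independently. This gives variance $\sigma^2$ and identically distributed data.

Both arise by adding a linear term to the sample loss. In case (N), let $\Omega$ be the event that the $NT$ indices drawn before time $T$ are distinct. It has probability at least $0.99$.

**Lemma 2 (Large aggregates).** Consider (2a) and (2b) for vectors $g_t^{(i)}=h_t^{(i)}+b_t$. Suppose that $b_t$ is determined by the past and lies in the span of $u_0$ and the earlier perturbations. Suppose also that each $\Pi_t$ is either zero or the projector onto $\Delta_t$. For $t<T$ and $0\le k\le\min\{t,d\}$, each of the following is likely, with $c$ depending only on $p$.

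(a) In case (H), $\|\Delta_t\|+\|\Delta_{t-k}\|\ge c\zeta k/\sqrt N$.

(b) In case (H) with $t\le d$, $\|\Delta_t\|\ge c\zeta(t+1)/\sqrt N$.

(c) In case (N), either $\Omega$ fails or $\|\Delta_t\|\ge c\sigma\sqrt{(k+1)/N}$.

*Proof.* Let $E_t$, $H_t$ and $Y_t$ have columns $e_t^{(i)}$, $h_t^{(i)}$ and $\Delta_t^{(i)}$, and put $\Lambda_t=\operatorname{diag}(s_t)$. Then
$$Y_t=E_t+H_t+b_t\mathbf 1^\top,\qquad E_{t+1}=E_t+H_t\Lambda_t+\big(b_ts_t^\top-\Pi_tY_t\Lambda_t\big).\tag{3}$$
The term in parentheses has rank at most two.

Since $\Delta_t=Y_ts_t/(pN)$ and $Y_t$ is independent of $s_t$, Lemma 1(b) makes $\|\Delta_t\|\ge c\lambda_d(Y_t)/\sqrt N$ likely. It remains to bound these singular values. We work on the event of Lemma 1(a) for the window $[t-k,t)$ and use Weyl's inequality $\lambda_{i+j-1}(A+A')\le\lambda_i(A)+\lambda_j(A')$.

(a) By (3), $Y_t-Y_{t-k}$ differs from $\zeta\operatorname{diag}(\alpha_i)$, padded with zero rows, by a matrix of rank at most $2k+2$. Since $2d-1+2k+2\le5d$,
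$$\lambda_d(Y_t)+\lambda_d(Y_{t-k})\ge\lambda_{2d-1}(Y_t-Y_{t-k})\ge\zeta pk/2 .$$

(b) Take $k=t$. As $E_0=0$, the matrix $Y_t$ differs from $\zeta\operatorname{diag}(\alpha_i+1)$ by rank at most $2t+2$. Hence $\lambda_d(Y_t)\ge\zeta(1+pt/2)$.

(c) Keep only the rows whose indices were drawn in iterations $t-k,\dots,t$. This cannot increase singular values. By induction, the columns of $E_{t-k}$ lie in the span of $u_0$ and the perturbations drawn before time $t-k$. On $\Omega$, they therefore vanish on the kept rows.

By (3), the restriction of $Y_t$ differs by rank at most $2k+1$ from a matrix with orthogonal columns of lengths $\sigma\sqrt{\alpha_i+1}$. Hence $\lambda_d(Y_t)\ge\sigma\sqrt{1+pk/2}$. ∎

**Proof of Theorem 1.** Keep whichever of $\sigma,\zeta$ contributes more to $B_T^2$, set the other to zero, and use the corresponding perturbation. This changes $\Gamma_T$ by at most a constant factor. Write $B=B_T$.

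For a small constant $\kappa$, put $\epsilon=\kappa\sqrt{\Gamma_T}$ and $R=\Delta F/\epsilon$. Start at $x_0=Ru_0$ and take
$$f(x)=\begin{cases}\frac L2\|x\|^2,&\|x\|\le\epsilon/L,\\ \epsilon\|x\|-\frac{\epsilon^2}{2L},&\text{otherwise}.\end{cases}$$
This function is convex and satisfies Assumption 1. Its gradient is parallel to $x$ and has norm $\min\{L\|x\|,\epsilon\}$. Lemma 2 therefore applies with $b_t=\nabla f(x_t)$.

Let $k=\min\{d,\lfloor T/4\rfloor\}$, which is of order $M$. There are at least $T/2$ indices $t\in[k,T-2]$. For each of them, and for $N\ge N_0$, Lemma 2 gives
$$\Pr\big(\max\{\|\Delta_t\|,\|\Delta_{t-k}\|\}\ge c_1B\big)\ge\tfrac12 .$$
The expected number of indices $t\le T-2$ with $\|\Delta_t\|\ge c_1B$ is thus at least $T/8$.

*Large stepsizes.* Suppose $\eta c_1B\ge4\epsilon/L$. With $x_{-1}=x_0$, (2c) gives
$$-\eta\Delta_t=x_{t+1}-(1+\mu)x_t+\mu x_{t-1}.$$
Whenever $\|\Delta_t\|\ge c_1B$, one of these three iterates has norm at least $\epsilon/L$, and hence gradient norm $\epsilon$. Each iterate is counted at most three times, so $\mathcal G_T\ge\epsilon^2/24$.

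*Small stepsizes.* Otherwise $\gamma=\eta/(1-\mu)\le C\epsilon/(LB)$. The definitions of $\epsilon$ and $R$ give
$$\gamma T\epsilon\le C\kappa^3R,\qquad \gamma B\le C\kappa^2R,\qquad \epsilon/L\le\kappa^2R.$$
The perturbations are orthogonal to $u_0$. The virtual iterate $Z_t$ in (9) therefore satisfies
$$\langle Z_t,u_0\rangle\ge R-\gamma T\epsilon/p\ge(1-C\kappa^3)R.$$
The run coincides with the one for $\tau=\delta=1$, so (10) gives
$$\frac1T\sum_{t<T}\mathbb E\|x_t-Z_t\|^2\le C\gamma^2(\epsilon^2+B^2)\le C\kappa^4R^2,$$
with $C$ depending only on $p$ and $\mu$. Choose $\kappa$ small. By Markov's inequality, a uniformly random iterate has norm at least $R/2\ge\epsilon/L$ with probability at least $1/2$. Thus $\mathcal G_T\ge\epsilon^2/2$. ∎

Theorem 2 uses the zero-chain method of [8]. The chain there can have gradient norm of order $\sqrt K$ in dimension $K$. An optimizer could exploit such large gradients to attract the SVD, so we need a chain with bounded gradient norm.

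**Lemma 3.** For every $K\ge1$ there is $\phi:\mathbb R^K\to\mathbb R$ with the following properties, where $c,C$ are absolute constants.

(a) $\|\nabla\phi\|\le2$, $\phi$ is $C\log(K+1)$-smooth, and $\phi(0)-\inf\phi\le9K$.

(b) If $x$ is supported on the first $j<K$ coordinates, then $\nabla\phi(x)$ is supported on the first $j+1$.

(c) If $x_K=0$, then $\|\nabla\phi(x)\|^2\ge c/\log(K+1)$.

*Proof.* Write $x_+$ and $x_-$ for the positive and negative parts of $x$. For $j\le K$, set
$$\rho_j(x)=\Big(1+(x_j+2)_+^2+\sum_{i>j}(x_i)_+^2\Big)^{1/2},\qquad a_j(x)=4j+\rho_j(x),$$
and put $a_{K+1}=4K+4$. Each $\nabla\rho_j$ is entrywise nonnegative, has norm at most one, and is 1-Lipschitz.

We smooth the minimum as in [12]. With $\beta=1+1/\log(K+2)$, let
$$S(a)=\min_\pi\Big\{\langle\pi,a\rangle+\tfrac12\|\pi\|_\beta^2\Big\},$$
where $\pi$ ranges over probability vectors in $\mathbb R^{K+1}$. The regularizer is $(\beta-1)$-strongly convex for $\|\cdot\|_\beta$ [13], and $\|\cdot\|_1\le e\|\cdot\|_\beta$. Hence the minimizer $\pi=\nabla S(a)$ is $e^2\log(K+2)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

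The partial derivatives of the regularizer lie in $[0,1]$ on the simplex. The optimality conditions thus give
$$\pi_j>0\ \Longrightarrow\ a_j\le\min_ia_i+1.\tag{4}$$

Let $\psi(z)=z^2/2$ for $z\le1$ and $\psi(z)=z-1/2$ otherwise. Define $\phi(x)=-S(a(x))+\psi(\|x_-\|)$. Then
$$-\nabla\phi(x)=\sum_{j\le K}\pi_j\nabla\rho_j(x)+\frac{x_-}{\max\{1,\|x_-\|\}},$$
and all the summands are entrywise nonnegative.

Part (a) follows from these bounds, together with $\phi(0)\le0$ and $\phi\ge-4K-9/2$. In part (b), we have $a_i=4i+\sqrt5$ for $j<i\le K$. By (4), only indices $i\le j+1$ contribute to the sum, and their gradients have the required support.

For (c), note that $a_{K+1}-a_K=4-\sqrt5>1$, so $\pi_{K+1}=0$. If $\|x_-\|\ge1$, then $\|\nabla\phi\|\ge1$. We may therefore assume that $x\ge-1$ entrywise.

Let $J$ be the support of $\pi$, let $j_0=\min J$, and put $R_i^2=1+\sum_{l\ge i}(x_l)_+^2$. Then $R_j\le\rho_j\le R_j+2$, and $R_{j_0}\le4K+5$ by (4). Define $v_i=(x_i)_+/R_i$ for $i\ge j_0$, and $v_i=0$ otherwise. This vector satisfies
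$$\|v\|^2=\sum_{i=j_0}^K\Big(1-\frac{R_{i+1}^2}{R_i^2}\Big)\le2\log R_{j_0}.$$
If $j\in J$ and $\rho_j\ge4$, then $R_j\ge2$ and
$$\langle v,\nabla\rho_j\rangle\ge\frac{R_j^2-1}{R_j(R_j+2)}\ge\frac38 .$$
If $j\in J$ and $\rho_j<4$, then (4) forces $j=\max J$. In that case $\partial_j\rho_j\ge1/4$, and we add the $j$th coordinate vector to $v$.

We now have $\langle v,-\nabla\phi\rangle\ge1/4$ and $\|v\|\le1+\sqrt{2\log(4K+5)}$, which proves (c). ∎

**Proof of Theorem 2.** As before, keep only one of $\sigma,\zeta$. The variable has two columns. The first column of each stochastic gradient is the perturbation $h_t^{(i)}$. The objective depends only on $K$ entries $x$ of the second column, in rows disjoint from those of the perturbations:
$$f=\frac{\ell\omega^2}{L}\,\phi\Big(\frac{Lx}{\ell\omega}\Big),\qquad \omega^2=\frac{\kappa\,\Gamma_T}{\log^2T},\qquad K=1+\Big\lfloor\min\Big\{T,\ \frac{C_2\,\omega T\log T}{B_T}\Big\}\Big\rfloor .$$
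Here $\ell=C\log T$ bounds the smoothness constant of $\phi$. The constant $C_2$ is chosen below and does not depend on $\kappa$.

The function $f$ is $L$-smooth, and $\|\nabla f\|\le2\omega$. Its initial gap is at most $9K\ell\omega^2/L$, which is at most $\Delta F$ for small $\kappa$.

*The first column stays large.* It satisfies the hypotheses of Lemma 2 with $b_t=0$. Apply part (b), or part (c) with $k=\min\{t,d\}$, and take a union bound using $N\ge C\log T$. With probability at least $0.9$, the first column of $\Delta_t$ has norm at least $c_1B_{t+1}$ for every $t<T$. Call this event $\Omega'$.

*The second column is rarely selected.* Let $y_t$ be the second column of $\widehat\Delta_t$, and call $t$ *large* if $\|y_t\|\ge c_1B_{t+1}$. On $\Omega'$, no restart is postponed, and every restart that selects the second column is large.

The derivation of (7) applies to each column separately, because $\Pi_t$ acts on the left. The second column has neither noise nor heterogeneity. Combining (7) for this column with Lemma 4 at any horizon $j\le T$ gives
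$$\sum_{t<j}\mathbb E\|y_t\|^2\le Cj\,\omega(B_j+\omega).$$
For $j/2\le t+1\le j$, we have $B_{t+1}\ge B_j/2$. The expected number of large indices in this range is therefore at most
$$Cj\min\Big\{1,\frac{\omega(B_j+\omega)}{B_j^2}\Big\}\le\frac{2Cj\omega}{B_j}\le\frac{2CT\omega}{B_T},$$
where the last step uses that $j/B_j$ is nondecreasing.

Sum over $j=T,\lfloor T/2\rfloor,\dots,1$ and apply Markov's inequality. Each restart fixes the selected column for $\tau$ iterations. Hence, for a suitable $C_2$ and with probability at least $0.8$, we have $y_t\ne0$ in at most $C_2\omega T\log T/B_T$ iterations. This number of iterations is also at most $T$, so it is less than $K$.

*The chain is not completed.* Suppose that $y_0,\dots,y_{t-1}$ are supported on the first $j$ chain coordinates. By Definition 1 and Lemma 3(b), all second-column gradients through time $t$ are supported on the first $j+1$. The same holds for the second-column residuals and for $y_t$, since they lie in the span of these gradients.

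Each nonzero $y_t$ thus adds at most one coordinate. On the event above, $x_K=0$ throughout $\operatorname{span}\{X_0,\dots,X_T\}$. Lemma 3(c) gives $\|\nabla f\|^2\ge c\omega^2/\log T$ on this span. ∎

## B Convergence of PowerSGD+

**Notation.** Define
$$\bar e_t=\frac1N\sum_ie_t^{(i)},\qquad V_t=\frac1N\sum_i\|e_t^{(i)}\|^2,\qquad \bar g_t=\frac1{pN}\sum_is_t^{(i)}g_t^{(i)}.$$
Let $\mathcal E$, $\mathcal V$ and $\mathcal D$ be the averages over $0\le t<T$ of $\mathbb E\|\bar e_t\|^2$, $\mathbb EV_t$ and $\mathbb E\|\widehat\Delta_t\|^2$. Put $\mathcal G=\mathcal G_T$ and $\mathcal H=\mathcal G+\nu^2/N$.

We write $\mathbb E_t$ for expectation given the history before iteration $t$. The symbol $\lesssim$ hides constants depending on $p,\tau,\delta$, and also on $\mu$ when (2c) is used.

From (2b) and independence,
$$\begin{gathered}\bar e_{t+1}=\bar e_t+p(\bar g_t-\widehat\Delta_t),\qquad \mathbb E_t\bar g_t=\nabla f(X_t),\\ \mathbb E_t\|\bar g_t-\nabla f(X_t)\|^2\le\frac{\|\nabla f(X_t)\|^2+\nu^2}{pN}.\end{gathered}\tag{5}$$
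In particular, the time average of $\mathbb E\|\bar g_t\|^2$ is $\lesssim\mathcal H$.

**Lemma 4 (Residual bound).** Let Assumptions 2 and 3 hold. For any base optimizer and any horizon $T$,
$$\mathcal E+\mathcal D\lesssim\mathcal G+B_T^2 .$$

*Proof.* We may assume $\mathcal G<\infty$, so that all the quantities below are finite. We use only two facts about the compressor. Each $\Pi_t$ is an orthogonal projector, and $\|\widehat\Delta_t\|^2\ge\delta\|\Delta_t\|^2$ when $\tau$ divides $t$.

*Step 1: restarts detect the residuals.* Averaging over $s_t$ and then applying Jensen's inequality to the gradients gives
$$\mathbb E_t\|\Delta_t\|^2\ge\|\bar e_t+\nabla f(X_t)\|^2+\frac q{pN^2}\sum_i\|e_t^{(i)}+\nabla f_i(X_t)\|^2 .$$
When $\tau$ divides $t$, it follows that
$$\|\bar e_t\|^2+V_t/N\lesssim\mathbb E_t\|\widehat\Delta_t\|^2+\|\nabla f(X_t)\|^2+\zeta^2/N .$$
For general $t$, let $u=\tau\lfloor t/\tau\rfloor$. Then
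$$\bar e_t=\bar e_u+p\sum_{v=u}^{t-1}(\bar g_v-\widehat\Delta_v),\qquad \|e_t^{(i)}\|\le\|e_u^{(i)}\|+\sum_{v=u}^{t-1}\|g_v^{(i)}\|.$$
Each sum has fewer than $\tau$ terms. Squaring and averaging yields
$$\mathcal E+\mathcal V/N\lesssim\mathcal D+\mathcal H.\tag{6}$$

*Step 2: energy of the local residuals.* By Pythagoras' theorem,
$$V_{t+1}-V_t=\frac1N\sum_is_t^{(i)}\Big(2\langle e_t^{(i)},g_t^{(i)}\rangle+\|g_t^{(i)}\|^2-\|\Pi_t\Delta_t^{(i)}\|^2\Big).$$
Jensen's and Cauchy's inequalities give
$$\frac1N\sum_is_t^{(i)}\|\Pi_t\Delta_t^{(i)}\|^2\ge p^2\|\widehat\Delta_t\|^2,$$
$$\frac1N\sum_i\langle e_t^{(i)},\nabla f_i(X_t)\rangle\le\|\bar e_t\|\,\|\nabla f(X_t)\|+\zeta\sqrt{V_t}.$$
Take expectations and sum from $V_0=0$. Summing up to $T$ bounds $\mathcal D$, and summing up to each $t<T$ bounds $\mathbb EV_t/T$. We obtain
$$\mathcal D+\mathcal V/T\lesssim\sqrt{\mathcal E\mathcal G}+\zeta\sqrt{\mathcal V}+\mathcal G+\nu^2.\tag{7}$$

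*Step 3: energy of the average residual.* Put
$$z_t=\Delta_t-\bar e_t-p\bar g_t=q\bar g_t+\frac1{pN}\sum_i(s_t^{(i)}-p)e_t^{(i)}.$$
The time average of $\mathbb E\|z_t\|^2$ is $\lesssim\mathcal H+\mathcal V/N$. Using (5) and $\langle\Delta_t,\widehat\Delta_t\rangle=\|\widehat\Delta_t\|^2$,
$$\begin{aligned}\|\bar e_{t+1}\|^2&=\|\bar e_t+p\bar g_t\|^2-(2p-p^2)\|\widehat\Delta_t\|^2+2p\langle z_t,\widehat\Delta_t\rangle\\&\le\|\bar e_t+p\bar g_t\|^2-\tfrac p2\|\widehat\Delta_t\|^2+2p\|z_t\|^2 .\end{aligned}$$
Summation gives $\mathcal D\lesssim\sqrt{\mathcal E\mathcal H}+\mathcal H+\mathcal V/N$. By (6) and Young's inequality,
$$\mathcal E+\mathcal D\lesssim\mathcal V/N+\mathcal H.\tag{8}$$

*Step 4: combination.* Since $1/M\le1/N+1/T$, the bounds (6) and (7) imply
$$\mathcal V/M\lesssim\sqrt{\mathcal E\mathcal G}+\zeta\sqrt{\mathcal V}+\mathcal G+\nu^2 .$$
By (8), $\mathcal E\lesssim\mathcal V/M+\mathcal H$. Young's inequality now gives $\mathcal V/M\lesssim\mathcal G+\sigma^2+M\zeta^2$. Hence $\mathcal V/N\lesssim\mathcal G+B_T^2$. Substituting this into (8) and using $\nu^2/N\le B_T^2$ completes the proof. ∎

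**Proof of Theorem 3.** We adapt the virtual iterate of [2, 4, 5]. With $\gamma=\eta/(1-\mu)$, equations (2c) and (5) show that
$$Z_t:=X_t-\frac\gamma p\,\bar e_t-\gamma\mu\,m_{t-1}\quad\text{satisfies}\quad Z_0=X_0,\quad Z_{t+1}=Z_t-\gamma\bar g_t.\tag{9}$$
The time average of $\mathbb E\|m_{t-1}\|^2$ is at most $\mathcal D/(1-\mu)^2$. Lemma 4 therefore gives
$$\frac1T\sum_{t<T}\mathbb E\|X_t-Z_t\|^2\lesssim\gamma^2(\mathcal G+B_T^2).\tag{10}$$
By smoothness,
$$\mathbb E_tf(Z_{t+1})\le f(Z_t)-\frac\gamma2\|\nabla f(X_t)\|^2+\frac{\gamma L^2}2\|X_t-Z_t\|^2+\frac{L\gamma^2}2\mathbb E_t\|\bar g_t\|^2 .$$
All second moments are finite by induction. Summing over $t$ gives
$$\mathcal G\lesssim\frac{\Delta F}{\gamma T}+L\gamma\Big(\mathcal G+\frac{\nu^2}N\Big)+L^2\gamma^2(\mathcal G+B_T^2).$$
Choose
$$\gamma=\min\Big\{\frac cL,\ \sqrt{\frac{N\Delta F}{L\nu^2T}},\ \Big(\frac{\Delta F}{L^2B_T^2T}\Big)^{1/3}\Big\},$$
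with $c$ small enough to absorb the terms containing $\mathcal G$ on the right. This yields the stated bound. ∎

**Proof of Theorem 4.** Steps 1–3 of Lemma 4 apply with $\delta=1$, so (8) holds.

Let $\chi_{v,t}^{(i)}$ indicate that node $i$ is inactive at every multiple of $\tau$ strictly between $v$ and $t$. This indicator is independent of $g_v^{(i)}$ and has mean at most $q^{\lfloor(t-v-1)/\tau\rfloor}$. Because active nodes are cleared at these times,
$$\|e_t^{(i)}\|\le\sum_{v<t}\chi_{v,t}^{(i)}\|g_v^{(i)}\| .$$
Minkowski's inequality gives
$$\big(\mathbb E\|e_t^{(i)}\|^2\big)^{1/2}\le\sum_{v<t}q^{\lfloor(t-v-1)/\tau\rfloor/2}\big(\mathbb E\|g_v^{(i)}\|^2\big)^{1/2}.$$
The weights are summable, so $\mathcal V\lesssim\mathcal G+\nu^2$. By (8), $\mathcal E+\mathcal D\lesssim\mathcal G+\nu^2/N$.

The proof of Theorem 3 now applies with $\nu^2/N$ in place of $B_T^2$. Its third term becomes
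$$\Big(\frac{L\,\Delta F}T\Big)^{1/3}\left(\sqrt{\frac{L\,\Delta F\,\nu^2}{NT}}\right)^{2/3},$$
which is at most the sum of the other two. ∎
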